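# LOWER BOUNDS FOR ORTHOGONAL LOADINGS PARTIAL LEAST SQUARES IN LIMITED WORKSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goutis's recursion for orthogonal loadings partial least squares can be arranged to read an $n\times k$ data matrix once per factor. We prove lower bounds for all exact methods that use smooth operations on $S$ real registers and may read the entries of a read-only data matrix in any order. Let $d=\min(n,k)$. If $r$ is fixed and $S=o(d^2)$, or if $r=o(\log d)$ and $S\le d^{2-\delta}$ for a fixed $\delta>0$, then the $r$th loading, score or regression vector takes at least $(1-o(1))\,rnk$ reads. If $S=O(d)$, then writing out $r$ loadings takes $\Omega(rnk)$ reads for every $2\le r\le d/16$. The recursion thus has the best leading constant for reads in the first range, and the best order of running time in the second.

*Key words and phrases:* Krylov subspaces, lower bounds, pointer chasing, time–space tradeoffs.

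## 1 Introduction

Goutis[1] showed that the regression step of orthogonal loadings partial least squares (PLS) can be dropped, since each loading is determined by the preceding score and the deflated data. His recursion generates a Krylov basis[2], and its two matrix–vector products can share one reading of the matrix, as in cache efficient bidiagonalisation[3]. Hence $r$ factors cost $rnk$ reads and $O(rnk)$ operations. Later fast algorithms[4,5,6] also return to the data for every factor, unless they store a cross-product matrix, as the kernel algorithms[7,8] do. That takes a workspace of order $d^2$, where $d=\min(n,k)$.

This note asks whether a method with less workspace can obtain more than one factor per reading. We consider one response, read-only data and exact smooth operations on real numbers. Theorem 2.1 shows that, for fixed $r$, no method with workspace $o(d^2)$ saves any fixed fraction of the $rnk$ reads. The same holds for $r=o(\log d)$ with workspace $d^{2-\delta}$. Theorem 2.2 shows that with workspace $O(d)$, order $rnk$ reads are needed to write out the loadings, for all $2\le r\le d/16$. Theorem 2.3 gives an exact count of file accesses when the rows are kept in large files and the workspace is small enough.

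The closest lower bounds that we know restrict the method in other ways. Those for linear systems and regression[9,10] allow access to the matrix only through matrix–vector products. Those for data movement[11] concern rearrangements of prescribed arithmetic. Those for pointer chasing and streaming[12,13] prescribe how the input is divided or ordered. Here the method chooses both its arithmetic and the order in which it reads single entries. For such methods we know of no earlier bound for PLS that exceeds the order of the input size.

Several ideas are borrowed. Measuring information by ranks of derivatives goes back to Abelson[14]. The induction over time windows is modelled on pointer chasing[12], and the two-colouring of time segments comes from work on branching programs[15,16]. Theorem 2.2 follows the output counting scheme of Grigoriev[17] and Abrahamson[18]. The main new step is Lemma 2.4. It carries a space of undetermined directions from each factor to the next, with a dimension bound that does not decay.

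## 2 Lower Bounds for Orthogonal Loadings PLS methods

Let $\mathcal X$ be the linear space of columnwise centered $n\times k$ matrices, and fix a centered response $\mathbf y$ with distinct entries. Put $N=nk$ and let $1\le r<d$. Starting from $\mathbf E_0=\mathbf X\in\mathcal X$ and $\mathbf t_0=\mathbf y$, Goutis's recursion is

$$\mathbf p_i=\frac{\mathbf E_{i-1}^T\mathbf t_{i-1}}{\|\mathbf E_{i-1}^T\mathbf t_{i-1}\|},\qquad \mathbf t_i=\mathbf E_{i-1}\mathbf p_i,\qquad \mathbf E_i=\mathbf E_{i-1}-\mathbf t_i\mathbf p_i^T. \tag{1}$$

The regression vector $\boldsymbol\beta_r$ minimises $\|\mathbf y-\mathbf X\boldsymbol\beta\|$ over the span of $\mathbf p_1,\dots,\mathbf p_r$. By a *target* we mean any one of $\mathbf p_r$, $\mathbf t_r$, $\boldsymbol\beta_r$ and $\mathbf X\boldsymbol\beta_r$.

A *method with workspace $S$ and $Q$ reads* consists of matrix positions $e_1,\dots,e_Q$, a constant initial state $\mathbf s_0\in\mathbb R^S$, and updates

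$$\mathbf s_j=\varphi_j(\mathbf s_{j-1},X_{e_j})\in\mathbb R^S,\qquad j=1,\dots,Q. \tag{2}$$

Each coordinate of the answer is written at some fixed step $j$, as a function of $(\mathbf s_{j-1},X_{e_j})$. Written output takes no workspace and cannot be read back. All these functions must be smooth near the values that occur. They are otherwise arbitrary and may depend on $\mathbf y$. The answer need only be correct on some nonempty open set $\Omega\subset\mathcal X$.

This covers terminating programs built from arithmetic, square roots and comparisons, even when the positions read depend on the data. Such a program has countably many execution paths, each followed on a semialgebraic set, so one path is followed on an open set. On a smaller open set every radicand is positive or identically zero, and the roots of the latter can be replaced by $0$.

We need some notation. The derivative in a direction $\boldsymbol\Delta\in\mathcal X$ is $\partial_{\boldsymbol\Delta}$, and a quantity is *stationary* along $\boldsymbol\Delta$ if this derivative vanishes at the point considered. The space of matrices supported on a set $J$ of positions is $\mathbb R^J$. A set used as a subscript denotes restriction. The Krylov vectors are

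$$\mathbf u_0=\mathbf y,\qquad \mathbf v_i=\mathbf X^T\mathbf u_{i-1},\qquad \mathbf u_i=\mathbf X\mathbf v_i. \tag{3}$$

We may shrink $\Omega$ so that finitely many given smooth matrices have constant rank on it, and we do so without comment. We may also assume on $\Omega$ that

* **(G1)** every square submatrix of $\mathbf X$ of order less than $n$ is nonsingular;
* **(G2)** for $i\le r$, every $i\times i$ minor of $(\mathbf v_1\cdots\mathbf v_i)$ is nonzero.

Indeed, each of these determinants is a polynomial that does not vanish identically on $\mathcal X$. This is clear for (G1). For (G2), take centered orthonormal vectors $\mathbf z_1,\dots,\mathbf z_r$, none orthogonal to $\mathbf y$, and let $\mathbf X=(\mathbf z_1\ \,2\mathbf z_2\cdots r\mathbf z_r\ \,\mathbf 0\cdots\mathbf 0)$. The $\mathbf v_i$ are then independent, by the Vandermonde determinant. Multiplying $\mathbf X$ on the right by an orthogonal matrix rotates them, and so can make any given minor nonzero.

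We begin with a general lemma.

**Lemma 2.1** *Let $J\subset R\times C$. Let the linear map $\mathbf M:\mathbb R^J\to\mathbb R^D$ and the vector $\mathbf u\in\mathbb R^R$ depend smoothly on $\mathbf X$. Suppose that the rank of $\mathbf M$ and the number*

$$a=\dim\{\boldsymbol\Delta^T\mathbf u:\ \boldsymbol\Delta\in\ker\mathbf M\}$$

*are constant near a point. Suppose also that, at this point, the space $\mathcal G=\{\partial_{\mathbf H}\mathbf u:\mathbf H\in\mathcal X,\ \partial_{\mathbf H}\mathbf M=0\}$ has dimension at least an integer $a'\ge 0$. Then there are $R'\subset R$ and $C'\subset C$ with*

$$|R'|=a',\qquad |C'|=|C|-a,\qquad |J\cap(R'\times C')|\le D+|C|. \tag{4}$$

*Proof.* Let $\mathcal Z\subset\mathbb R^C$ be the orthogonal complement of the space defining $a$. A vector $\mathbf z$ belongs to $\mathcal Z$ exactly when the functional $\boldsymbol\Delta\mapsto\mathbf u^T\boldsymbol\Delta\mathbf z$ vanishes on $\ker\mathbf M$, that is, when

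$$(\mathbf u\mathbf z^T)_J=\mathbf M^T\boldsymbol\lambda \tag{5}$$

for some $\boldsymbol\lambda\in\mathbb R^D$. As a linear system in $(\mathbf z,\boldsymbol\lambda)$, (5) has the constant rank $\operatorname{rank}\mathbf M+a$. Every solution at the given point therefore extends to a smooth solution nearby. Differentiating it in a direction $\mathbf H$ with $\partial_{\mathbf H}\mathbf M=0$ gives

$$\big((\partial_{\mathbf H}\mathbf u)\,\mathbf z^T\big)_J=\mathbf M^T\partial_{\mathbf H}\boldsymbol\lambda-\big(\mathbf u\,(\partial_{\mathbf H}\mathbf z)^T\big)_J. \tag{6}$$

Hence all the matrices $(\mathbf g\mathbf z^T)_J$, with $\mathbf g\in\mathcal G$ and $\mathbf z\in\mathcal Z$, lie in one space of dimension at most $D+|C|$.

Choose $R'$ and $C'$ of the stated sizes so that restriction maps $\mathcal G$ onto $\mathbb R^{R'}$ and $\mathcal Z$ onto $\mathbb R^{C'}$. The restrictions of the products $\mathbf g\mathbf z^T$ to $J\cap(R'\times C')$ then include every unit matrix on that set. This proves (4). □

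The next two lemmas collect known properties of the recursion in the form that we need.

**Lemma 2.2** *Under (G2), the loadings $\mathbf p_1,\dots,\mathbf p_r$ are the Gram–Schmidt orthonormalisation of $\mathbf v_1,\dots,\mathbf v_r$, and $\mathbf t_i=\mathbf X\mathbf p_i$. Every target has the form $\sum_{i=1}^rc_i\mathbf v_i$ or $\sum_{i=1}^rc_i\mathbf u_i$, with smooth coefficients and $c_r\ne0$.*

*Proof.* If the first assertion holds up to $i$ and $\mathbf P_i=(\mathbf p_1\cdots\mathbf p_i)$, then (1) gives

$$\mathbf E_i=\mathbf X(\mathbf I-\mathbf P_i\mathbf P_i^T),\qquad \mathbf E_i^T\mathbf t_i=(\mathbf I-\mathbf P_i\mathbf P_i^T)\mathbf X^T\mathbf X\mathbf p_i. \tag{7}$$

Since $\mathbf X^T\mathbf X\mathbf v_j=\mathbf v_{j+1}$, the assertion follows by induction. This settles $\mathbf p_r$ and $\mathbf t_r$.

The matrix $\mathbf X$ is injective on the span of the $\mathbf v_i$, so $\boldsymbol\beta_r$ is unique and smooth. If its last coefficient were zero, then $\mathbf v_1-\mathbf X^T\mathbf X\boldsymbol\beta_r$ would be a nonzero vector in the span of $\mathbf v_1,\dots,\mathbf v_r$. But the normal equations make it orthogonal to that span. Multiplication by $\mathbf X$ settles the last target. □

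**Lemma 2.3** *Under (G2), $rN$ reads and $O(rN)$ operations suffice to compute*

*(a) all $r$ loadings, with workspace $O(k)$;*

*(b) all $r$ scores, with workspace $O(n)$;*

*(c) all loadings, scores and targets, with workspace $O(r(n+k))$.*

*With $N$ further reads, the method in (b) also writes the loadings.*

*Proof.* For $1\le j<i-1$ we have $\mathbf p_j^T\mathbf X^T\mathbf X\mathbf p_i=0$. With $\mathbf p_0=\mathbf 0$, (7) becomes

$$\mathbf E_i^T\mathbf t_i=\mathbf X^T\mathbf t_i-(\mathbf t_i^T\mathbf t_i)\mathbf p_i-(\mathbf t_{i-1}^T\mathbf t_i)\mathbf p_{i-1}. \tag{8}$$

For (a), the first pass computes $\mathbf X^T\mathbf y$. Each later pass sums $\mathbf x(\mathbf x^T\mathbf p_i)$ over the rows $\mathbf x^T$. The sum is orthogonalised against $\mathbf p_i$ and $\mathbf p_{i-1}$ and normalised.

For (b), store $\mathbf p_i$ implicitly as $\mathbf X^T\mathbf z_i$. Equation (8) supplies an unnormalised version $\mathbf z$ of $\mathbf z_{i+1}$, the first being $\mathbf y$. One pass sums $\mathbf x(\mathbf x^T\mathbf z)$ over the columns $\mathbf x$. This gives $\mathbf X\mathbf X^T\mathbf z$, and hence the normalising constant and $\mathbf t_{i+1}$. The coordinates of $\mathbf p_{i+1}$ can be written during the next pass.

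For (c), run (b) and keep the scores and the numbers $\mathbf x^T\mathbf z$. A regression of $\mathbf y$ on the stored scores gives the remaining targets. □

We now divide the reads of an arbitrary method into consecutive *segments*, and group the segments into $r$ consecutive *windows*, some of which may be empty.

**Lemma 2.4** *Suppose that a method with workspace $S$ computes a target. For $\ell=1,\dots,r$, let $J_\ell\subset R_\ell\times C_\ell$ be sets of positions, with $|R_\ell|=|C_\ell|=b$ and $1\le b\le n/2$, such that*

*(a) no entry of $J_\ell$ is read in window $\ell$;*

*(b) for $\ell<r$, we have $R_\ell\cap R_{\ell+1}=\emptyset$ and $C_\ell\cap C_{\ell+1}=\emptyset$, and no segment reads from both $J_\ell$ and $J_{\ell+1}$;*

*(c) each row in $R_\ell$ contains at least $w>0$ positions of $J_\ell$, and at most $h$ segments read from $J_\ell$.*

*Then*

$$hS+(2r+1)b>w^2/4. \tag{9}$$

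*Proof.* Suppose that (9) fails. Since $w\le b$, this implies $w\ge4(2r+1)$.

Choose a set $R_{r+1}$ of $b$ rows disjoint from $R_r$. Mark $b$ coordinates of the target: those in $C_r$ for $\mathbf p_r$ or $\boldsymbol\beta_r$, and those in $R_{r+1}$ otherwise. Each segment $j$ defines a smooth map $\psi_j$. Its arguments are the incoming state and the entries read in the segment. Its values are the outgoing state and the marked coordinates written in the segment. Let $\psi_j'$ be its partial differential with respect to the entries, with the incoming state held fixed.

At a point of $\Omega$, let $\mathcal D_\ell$ consist of the matrices $\boldsymbol\Delta\in\mathbb R^{J_\ell}$ satisfying

$$\boldsymbol\Delta^T\mathbf 1=\mathbf 0,\qquad \boldsymbol\Delta^T\mathbf u_{i-1}=\mathbf 0,\quad \boldsymbol\Delta\mathbf v_i=\mathbf 0\quad(1\le i<\ell), \tag{10}$$

$$\psi_j'(\boldsymbol\Delta)=\mathbf 0\quad\text{for each segment $j$ before window $\ell$ that reads from $J_\ell$}. \tag{11}$$

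Write this system as $\mathbf M_\ell\boldsymbol\Delta=\mathbf 0$. There are $(2\ell-1)b$ scalar equations in (10) and at most $hS+b$ in (11), so at most $hS+2rb$ in all. The first equation ensures that $\mathcal D_\ell\subset\mathcal X$.

Let $\boldsymbol\Delta\in\mathcal D_\ell$. By (11), (a) and the chain rule, the states at segment boundaries and the marked outputs are stationary along $\boldsymbol\Delta$ up to the end of window $\ell$. By (3) and (10), so are $\mathbf u_i$ and $\mathbf v_i$ for $i<\ell$. Since $\boldsymbol\Delta$ vanishes on the rows $R_{\ell+1}$, we also have

$$\partial_{\boldsymbol\Delta}\mathbf v_\ell=\boldsymbol\Delta^T\mathbf u_{\ell-1},\qquad (\partial_{\boldsymbol\Delta}\mathbf u_\ell)_{R_{\ell+1}}=\mathbf X_{R_{\ell+1}\times C_\ell}\,(\partial_{\boldsymbol\Delta}\mathbf v_\ell)_{C_\ell}. \tag{12}$$

The first vector in (12) is supported on $C_\ell$. By (G1), as $\boldsymbol\Delta$ ranges over $\mathcal D_\ell$, the two vectors range over spaces of the same dimension. Call this dimension $a_\ell$. We show by induction that $a_\ell\ge w/2$.

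For $\ell=1$ the only constraint is $\boldsymbol\Delta^T\mathbf 1=\mathbf 0$. As the entries of $\mathbf y$ are distinct, $a_1$ is the number of columns containing at least two positions of $J_1$. Thus $bw\le|J_1|\le a_1b+b$, and $a_1\ge w-1\ge w/2$.

For the induction step, we check that $\mathbf M_{\ell+1}$ is stationary along every $\boldsymbol\Delta\in\mathcal D_\ell$.

* Its nonconstant coefficients from (10) are entries of $\mathbf u_i$ and $\mathbf v_i$ with $i<\ell$, and entries of $(\mathbf v_\ell)_{C_{\ell+1}}$. The last are stationary because $C_\ell\cap C_{\ell+1}=\emptyset$.
* Its coefficients from (11) come from segments in windows $1,\dots,\ell$ that read from $J_{\ell+1}$. They are smooth functions of the incoming state of such a segment, which is stationary, and of the entries that it reads. By (b), those entries lie outside $J_\ell$.

We may therefore apply Lemma 2.1 to $\mathbf M_{\ell+1}$ and $(\mathbf u_\ell)_{R_{\ell+1}}$, with $a=a_{\ell+1}$ and $a'=a_\ell$. Each row in $R'$ has at least $w-a_{\ell+1}$ positions of $J_{\ell+1}$ in the columns $C'$. Hence

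$$a_\ell\,(w-a_{\ell+1})\le hS+(2r+1)b\le w^2/4. \tag{13}$$

So $a_\ell\ge w/2$ implies $a_{\ell+1}\ge w/2$, and the induction is complete.

Finally, all the marked coordinates are stationary along every $\boldsymbol\Delta\in\mathcal D_r$. If the target is $\sum c_i\mathbf v_i$, then

$$c_r(\partial_{\boldsymbol\Delta}\mathbf v_r)_{C_r}=-\sum_{i=1}^r(\partial_{\boldsymbol\Delta}c_i)(\mathbf v_i)_{C_r}. \tag{14}$$

Since $c_r\ne0$ by Lemma 2.2, this gives $a_r\le r$. If the target is $\sum c_i\mathbf u_i$, the same argument applies on $R_{r+1}$. In both cases $w/2\le a_r\le r$, which contradicts $w\ge4(2r+1)$. □

The main theorem follows by finding such sets $J_\ell$ for every short sequence of reads.

**Theorem 2.1** *Suppose that $\Lambda=\log_2\big(d^2/(S+rd)\big)$ is positive. A method with workspace $S$ and $Q$ reads that computes a target satisfies*

$$Q\ \ge\ \Big(1-\frac{70L}{\Lambda}\Big)\,L\,nk\qquad\text{for every integer } 1\le L\le r. \tag{15}$$

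*In particular, $Q\ge\frac12nk\min(r,\lfloor\Lambda/140\rfloor)$. If $r=o(\Lambda)$, then $Q\ge(1-o(1))\,rnk$.*

*Proof.* Put $\varepsilon=70L/\Lambda$ and suppose that $Q<(1-\varepsilon)LN$, so that $\varepsilon<1$. Let $q=\lceil4L/\varepsilon\rceil$ and $\eta=4^{-q}$. Then

$$5\le q\le\Lambda/14,\qquad L\le q/4,\qquad \varepsilon\ge4/q,\qquad S+rd\le\eta^7d^2. \tag{16}$$

The last inequality implies $d\ge\eta^{-7}$.

Divide the reads into $L$ windows of at most $(1-\varepsilon)N+1$ reads each, and let all later windows be empty. Divide each window into as few segments as possible of at most $B=\lceil\eta^2N\rceil$ reads. The total number $h$ of segments satisfies

$$h\le L(\eta^{-2}+1)\le \tfrac12q\eta^{-2}. \tag{17}$$

For each $\ell\ge1$, let $G_\ell$ be the set of positions that are not read in window $\ell$ and are read at most $q$ times altogether. Then

$$|G_\ell|\ge\varepsilon N-1-LN/q\ge\varepsilon N/2. \tag{18}$$

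Give every row, column and segment the colour $0$ or $1$, independently and with equal probabilities. Let $H_\ell$ consist of those positions in $G_\ell$ for which the row, the column and all segments reading the position have colour $\ell \bmod 2$. Since $2^q\ge4q$, the expected size of $H_\ell$ satisfies

$$\mu_\ell\ge2^{-q-2}\,\varepsilon N/2\ge2\eta N. \tag{19}$$

The events that two positions belong to $H_\ell$ are independent unless the positions share a row, a column or a segment. A position in $G_\ell$ shares one of these with at most $n+k+qB\le3q\eta^2N$ positions, itself included. The variance of $|H_\ell|$ is therefore at most $3q\eta^2N\mu_\ell$. Chebyshev's inequality gives

$$\Pr\{|H_\ell|<\eta N\}\le 12q\eta^2N/\mu_\ell\le6q\eta. \tag{20}$$

Now $6q\eta(L+1)\le3q^24^{-q}<1$. We can thus fix a colouring with $|H_\ell|\ge\eta N$ for all $\ell\le L+1$. The bound then holds for every $\ell$, since each later $H_\ell$ contains $H_L$ or $H_{L+1}$.

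Put $b=\lceil\eta d/2\rceil\le n/2$ and $w=\eta b/2$. The set $H_\ell$ meets at least $\eta k$ columns, and hence at least $b$. Let $C_\ell$ be the $b$ columns containing the most positions of $H_\ell$. Together they contain at least $\eta nb$ of these positions. Rows with fewer than $w$ of them account for at most $\eta nb/2$, so at least $\eta n/2$ rows have $w$ or more. Let $R_\ell$ consist of $b$ such rows, and set $J_\ell=H_\ell\cap(R_\ell\times C_\ell)$.

Conditions (a) and (c) of Lemma 2.4 hold by construction, and (b) holds because the colours alternate. However, (16), (17) and $32q\eta\le1$ give

$$hS+(2r+1)b\ \le\ \tfrac12q\eta^{-2}(S+rd)\ \le\ \tfrac12q\eta^5d^2\ \le\ \eta^4d^2/64\ \le\ w^2/4. \tag{21}$$

This contradicts (9) and proves (15). The other two assertions follow by taking $L=\min(r,\lfloor\Lambda/140\rfloor)$, when this is positive, and $L=r$. □

When all the loadings are required, we can treat many more factors.

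**Theorem 2.2** *Let $2\le r\le d/16$. A method with workspace $S$ and $Q$ reads that writes all coordinates of $\mathbf p_1,\dots,\mathbf p_r$, in any order, satisfies*

$$QS\ \ge\ \tfrac18\,(r-1)\,d\,\lfloor nk/2\rfloor. \tag{22}$$

*Proof.* Divide the reads into segments of length $\lfloor N/2\rfloor$, the last possibly shorter, and fix one segment. Let $J$ be the set of positions that it does not read, so that $|J|\ge N/2$. Let $A_i$ be the set of coordinates of $\mathbf p_i$ that it writes.

Let $\rho_i$ be the rank, on $\mathcal X\cap\mathbb R^J$, of the differential of $\big((\mathbf p_1)_{A_1},\dots,(\mathbf p_i)_{A_i}\big)$. These outputs depend on the entries in $J$ only through the incoming state. Hence $\rho_r\le S$, and $\rho_r=0$ for the first segment. Taking the $\rho_i$ constant on $\Omega$, we claim that

$$\rho_{\ell+1}-\rho_\ell\ \ge\ \min(|A_{\ell+1}|,\,d/8)\qquad(1\le\ell<r). \tag{23}$$

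Let $\mathcal D$ consist of the $\boldsymbol\Delta\in\mathbb R^J$ satisfying

$$\boldsymbol\Delta^T\mathbf 1=\mathbf 0,\qquad \boldsymbol\Delta^T\mathbf u_i=\mathbf 0\quad(0\le i<\ell),\qquad \boldsymbol\Delta\mathbf v_i=\mathbf 0\quad(1\le i<\ell). \tag{24}$$

These are $(\ell+1)k+(\ell-1)n$ equations. We first bound $a=\dim\{\boldsymbol\Delta\mathbf v_\ell:\boldsymbol\Delta\in\mathcal D\}$.

Take $\mathbf z$ orthogonal to $\mathbf v_1,\dots,\mathbf v_\ell$ and put $\mathbf K=\mathbf z\mathbf p_\ell^T-\mathbf p_\ell\mathbf z^T$. Replacing $\mathbf X$ by $\mathbf X\exp(\tau\mathbf K)$ fixes every $\mathbf u_i$ and replaces $\mathbf v_i$ by $\exp(-\tau\mathbf K)\mathbf v_i$. The coefficients of (24) are unchanged, while $\mathbf v_\ell$ has derivative $-(\mathbf p_\ell^T\mathbf v_\ell)\mathbf z$ at $\tau=0$. These derivatives fill a space of dimension $k-\ell$.

Apply Lemma 2.1 with rows and columns interchanged. It gives $n-a$ rows and $k-\ell$ columns whose intersection contains at most $(\ell+1)k+\ell n$ positions of $J$. Consequently $N/2\le ak+2\ell n+(\ell+1)k$, and

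$$a-(\ell+2)\ \ge\ \frac n2-\frac{2\ell n}{k}-(2\ell+3)\ \ge\ \frac n2-\frac n8-\frac{3n}{16}\ \ge\ \frac d8. \tag{25}$$

Let $\mathcal U$ be the span of $\mathbf 1,\mathbf u_0,\dots,\mathbf u_\ell$ and let $\mathcal V$ be the span of $\mathbf v_1,\dots,\mathbf v_{\ell+1}$. Along $\boldsymbol\Delta\in\mathcal D$ the vectors $\mathbf v_1,\dots,\mathbf v_\ell$ are stationary, and hence so are $\mathbf p_1,\dots,\mathbf p_\ell$. By (3) and Lemma 2.2,

$$\partial_{\boldsymbol\Delta}\mathbf p_{\ell+1}=\kappa\,\boldsymbol\Pi\,(\boldsymbol\Delta^T\mathbf u_\ell+\mathbf X^T\boldsymbol\Delta\mathbf v_\ell), \tag{26}$$

where $\boldsymbol\Pi$ is the orthogonal projection onto $\mathcal V^\perp$ and $\kappa=1/(\mathbf p_{\ell+1}^T\mathbf v_{\ell+1})$.

Let $\mathbf Y^T:\mathbb R^n\to\mathcal V^\perp$ be any linear map vanishing on $\mathcal U$. The matrix $\mathbf X+\tau\mathbf Y$ is centered, and has the same $\mathbf u_0,\dots,\mathbf u_\ell$ and $\mathbf v_1,\dots,\mathbf v_{\ell+1}$ as $\mathbf X$. It therefore has the same $\mathcal D$, $\kappa$ and $\boldsymbol\Pi$. The only change in (26) is the added term $\tau\kappa\mathbf Y^T\boldsymbol\Delta\mathbf v_\ell$.

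By (25), the vectors $\boldsymbol\Delta\mathbf v_\ell$ span at least $d/8$ dimensions modulo $\mathcal U$. By (G2), any $k-\ell-1\ge d/8$ coordinates of a vector in $\mathcal V^\perp$ can be prescribed. We can thus choose $\mathbf Y$ so that $\boldsymbol\Delta\mapsto(\mathbf Y^T\boldsymbol\Delta\mathbf v_\ell)_{A_{\ell+1}}$ has rank at least $\min(|A_{\ell+1}|,d/8)$ on $\mathcal D$.

A nonzero minor of this map gives a nonzero leading coefficient for the corresponding minor of the perturbed map (26), viewed as a polynomial in $\tau$. For small $\tau\ne0$, that minor is nonzero and $\mathbf X+\tau\mathbf Y\in\Omega$. Since $\mathbf p_1,\dots,\mathbf p_\ell$ are stationary along $\mathcal D$ at this point too, (23) follows.

The right side of (23) is at least $|A_{\ell+1}|d/(8k)$. Summing over $\ell$, we see that a segment writes at most $8kS/d$ of the $(r-1)k$ coordinates of $\mathbf p_2,\dots,\mathbf p_r$, and that the first segment writes none. If there are $m$ segments, then $(m-1)S\ge(r-1)d/8$. Since $Q\ge(m-1)\lfloor N/2\rfloor$, this proves (22). □

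Lastly, suppose that the rows of $\mathbf X$ are divided among $F$ files. A *visit* is a run of reads from one file, in which entries may be read any number of times.

**Theorem 2.3** *Let $F\ge2$ and $1\le b\le k/2$, and let every file contain at least $b$ rows. Suppose that a method with workspace $S$ computes a target, visits no file more than $h$ times, and satisfies*

$$hS+(2r+1)b\le b^2/4. \tag{27}$$

*Then it makes at least $r(F-1)+1$ visits. The method of Lemma 2.3(a) can compute $\mathbf p_1,\dots,\mathbf p_r$ with exactly this many visits.*

*Proof.* Take the visits as segments. Form windows from left to right, making each as long as possible subject to its missing some file. Every window except the last contains at least $F-1$ visits. If there are at most $r(F-1)$ visits, there are therefore at most $r$ windows. Add empty windows to make exactly $r$.

Assign to each window a file that it misses. If the next window is nonempty, this file is unique and is visited in the next window. For empty windows the choice is free. Consecutive assigned files can thus be taken distinct.

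Let $R_\ell$ be $b$ rows of the $\ell$th assigned file, and let $C_\ell$ alternate between two disjoint sets of $b$ columns. Lemma 2.4, with $J_\ell=R_\ell\times C_\ell$ and $w=b$, contradicts (27).

For the upper bound, sweep through the files alternately forwards and backwards. Each pass after the first starts in the file already being visited, so it adds $F-1$ visits. □

## 3 Discussion

With workspace $O(d)$, Goutis's recursion uses $rnk$ reads to compute the loadings when $k\le n$ and the scores when $n\le k$. By Theorem 2.1, for fixed $r$ this leading constant cannot be lowered with any workspace $o(d^2)$. The condition on the workspace cannot be relaxed to $O(d^2)$, because the smaller cross-product matrix then yields the same vectors after one pass. By Theorem 2.2 and Lemma 2.3, the time needed to write out $r$ loadings, with workspace a sufficiently large constant times $d$, is $\Theta(rnk)$ throughout $2\le r\le d/16$.

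The constant $70$ makes Theorem 2.1 an asymptotic statement, whereas Theorem 2.3 applies at moderate sizes. For $r\ge2$, split the rows into $F=r$ consecutive files of nearly equal size and put $b=\min(\lfloor n/r\rfloor,\lfloor k/2\rfloor)$. A method that computes a target in only $r-1$ sweeps through the rows, each in either direction, must have

$$S>\frac{b^2/4-(2r+1)b}{r-1}.$$

Read-only data do not exclude the usual deflation algorithms, since their deflated matrices can be regenerated from $\mathbf X$ and $O(r(n+k))$ stored numbers. The proofs also hold unchanged when $\mathcal X$ is the space of all $n\times k$ matrices. Theorems 2.1 and 2.3 therefore apply to the $r$th iterate of conjugate gradients on the normal equations, started at zero, which is $\boldsymbol\beta_r$.

The results do not cover approximate answers, methods that use $\mathbf X$ as general scratch space, or nonsmooth operations that pack several numbers into one. They also leave a gap for reads in arbitrary order. When $r$ is much larger than $\log d$ and $S$ lies well between $d$ and $d^2$, our bounds fall short of order $rnk$. We do not know whether fewer reads suffice there.
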